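\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\ab}{\bar{m}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Consensus and Splitting in Large Populations of Learners with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether fading memory erases the differences between agents who learn by Harley's relative payoff sum rule. The setting is Perepelitsa's transport equation for a large population, with a positive memory factor and positive residuals. With two actions the differences decay exponentially, under every bounded stream of non-negative payoffs. With three actions they need not decay. We construct an open set of rock--paper--scissors games and residuals for which, from a Baire-generic initial density on any box, however small, the spread of strategies exceeds a fixed level at arbitrarily large times. For a second open set, a small and suitably placed minority stays apart from the majority forever. The examples have small residuals and payoffs of very different sizes. In them, an agent's deviation from the rest of the population is governed by a map of Ricker type.
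\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep heterogeneous populations \sep consensus \sep Ricker map
\end{keyword}

\end{frontmatter}

\section{Introduction}

Harley (1981) proposed the relative payoff sum (RPS) rule as a way for animals to learn good behavior in games. An agent keeps one stimulus for each action and chooses actions in proportion to their stimuli. Payoffs are added to the stimulus of the action that earned them, and all stimuli relax toward fixed residual levels. Closely related rules became standard in economics after Roth \& Erev (1995). For a few players, reinforcement learning is described by variants of the replicator equation, see B\"orgers \& Sarin (1997), Beggs (2005), Hopkins \& Posch (2005).

In a large population agents have different histories, and one such equation describes them all only if they come to behave alike. For belief learning this question goes back to Hopkins (1999) and Fudenberg \& Takahashi (2011). Hu, Soh \& Piliouras (2023) proved that under smooth fictitious play the population becomes homogeneous, whatever the game and the number of actions. Hu et al.\ (2025) state a similar result for smooth regret matching. Differences are known to persist under rules that have no pull toward a common default, see Lahkar \& Seymour (2013) for Cross learning and Bou Dagher, Perepelitsa \& Zatorska (2026) for market entry games.

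Perepelitsa (2019) derived a transport equation for the distribution of RPS learners in a symmetric $n\times n$ game, and analyzed it for $n=2$. He found that with perfect memory the population can remain heterogeneous. With fading memory and positive residuals, he argued that it contracts to a point, because the velocity field frozen at any instant has a stable node in the interior of the quadrant.

The frozen field has a globally stable rest point for every $n$ (Lemma \ref{lem:frozen} below). All agents face the same payoffs, and each discounts its past exponentially. It is natural to expect, then, that forgetting always produces consensus. The purpose of this paper is to decide whether it does.

We show that the answer depends on the number of actions. For $n=2$ there is an explicit Riemannian metric that the learning flow contracts, no matter how the bounded, non-negative payoffs vary in time. This proves the contraction asserted by Perepelitsa, with a rate. For $n=3$ there is an open set of games and residuals for which a generic population never reaches consensus, even if it starts arbitrarily close to it. There is also an open set for which a population can stay divided into a majority and a minority forever. To our knowledge, these are the first examples in which forgetting with positive residuals fails to homogenize a population of RPS learners.

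Several general ideas are borrowed. Proving convergence with a state-dependent metric is the contraction method of Lohmiller \& Slotine (1998). Testing synchrony on one unit driven by the rest is due to Pecora \& Carroll (1990) and Kaneko (1990), who also studied clusters of identical, globally coupled units. The closed orbits that we start from are classical, see Zeeman (1980) and Hofbauer \& Sigmund (1998). Oscillations sustained by a small mutation term were studied by Mobilia (2010) and Toupo \& Strogatz (2015). The main new step is the computation of an individual's return map along such an oscillation, which in a suitable limit is the map of Ricker (1954).

All results concern the transport equation, and we make no claim about the underlying stochastic process. The three-action games are obtained by successive limits, and we give no numerical values for their payoffs.

\section{The Model}

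\subsection{Stimuli-space}

Let $A=(a_{ij})$ be the non-negative payoff matrix of a symmetric game with $n$ actions. Fix a memory factor $\mu>0$ and residuals $r_1,\dots,r_n>0$. An agent with positive stimuli $s=(s_1,\dots,s_n)$ plays the mixed strategy $m(s)=s/S$, where $S=\sum_i s_i$. The equation of Perepelitsa (2019) for the density of agents is
\begin{equation}
\label{eq:main}
\frac{\partial f}{\partial t}+\div(uf)=0,\qquad u_i=(A\ab(t))_i\,\frac{s_i}{S}+\mu(r_i-s_i),
\end{equation}
where $\ab(t)=\int m(s)f(s,t)\,ds$. The initial probability density $f_0$ always has compact support in the open orthant. The solution transports $f_0$ along the characteristics
\begin{equation}
\label{eq:agent}
\dot s_i=\pi_i(t)\frac{s_i}{S}+\mu(r_i-s_i),
\end{equation}
with $\pi=A\ab$. We refer to characteristics as agents. Labeled by their starting points, they jointly solve a smooth ODE in the Banach space $C(\supp f_0;\mathbb{R}^n)$. The bounds $0\le\pi_is_i/S\le\max a_{jk}$ keep them in a compact subset of the open orthant, so the solution exists for all $t\geq0$ and is unique.

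We measure heterogeneity by the spread of strategies
\[
W(t)=\int|m(s)-\ab(t)|\,f(s,t)\,ds,
\]
and say that the population \emph{reaches consensus} if $W(t)\to0$. This is a weak requirement. It does not ask that $\ab$ converge or that the support of $f$ shrink.

\subsection{Two actions}

Logarithms and exponentials of vectors are taken componentwise.

\begin{theorem}
\label{thm:two}
Let $n=2$ and $\mu,r_1,r_2>0$.

(i) Let $\pi_1(t),\pi_2(t)$ be measurable functions with values in $[0,P]$, and let $M\geq1+P/(\mu\min r_i)$. Any two solutions of \eqref{eq:agent} that start in the box $\{0<s_i\le Mr_i\}$ satisfy
\[
|\log s(t)-\log\tilde s(t)|\le Ce^{-\mu t/M}.
\]
The constant $C$ depends only on the starting points and is bounded on compact sets of them.

(ii) In every symmetric $2\times2$ game with non-negative payoffs, and for every $f_0$, the diameter of $\supp f(\cdot,t)$ decays exponentially and all agents converge to the same point.
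\end{theorem}

Part (i) does not use the origin of the payoffs. It applies as well to a two-action population that plays against other populations or lives in a changing environment.

\subsection{Three actions}

The games in the next two theorems are of rock--paper--scissors type: $a_{j+1,j}>a_{jj}>a_{j-1,j}>0$, with indices modulo 3. For a closed box $B$ in the open octant, with non-empty interior, let $\mathcal D(B)$ be the complete metric space of probability densities on $B$ with the $L^1$ distance.

\begin{theorem}[Generic failure of consensus]
\label{thm:split}
For every $\mu>0$ there is a non-empty open set of pairs $(A,r)$, with $A$ a positive $3\times3$ matrix and $r$ a positive vector, each of which has the following property. There is $\delta>0$ such that for every box $B$,
\begin{equation}
\label{eq:limsup}
\limsup_{t\to\infty}W(t)\geq\delta
\end{equation}
for all $f_0\in\mathcal D(B)$ outside a meagre set. Whenever \eqref{eq:limsup} fails, all agents converge to a point $s^*=s^*(A,r,\mu)$, which is a linearly unstable rest point of the homogeneous population.
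\end{theorem}

The level $\delta$ does not depend on $B$. Thus arbitrarily small differences grow to a fixed size, and if they later shrink, they grow again. In other games two groups remain apart at all times.

\begin{theorem}[Permanent splitting]
\label{thm:minority}
For every $\mu>0$ there are a non-empty open set of positive pairs $(A,r)$ with $n=3$, two balls $B_0,B_1$ in the open octant, and $\alpha,\delta>0$ with the following property. Let $f_0$ be supported in $B_0\cup B_1$, with $0<\int_{B_1}f_0\le\alpha$. Then the agents from $B_0$ approach each other exponentially fast, while every agent from $B_1$ stays at distance at least $\delta$ from every agent from $B_0$, in the stimuli-space, for all $t\geq0$. The population does not reach consensus.
\end{theorem}

If an action is replaced by several identical copies that share its residual, the sum of their stimuli obeys the original equation. So the failure of consensus carries over to all $n>3$.

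\begin{corollary}
Let $n\geq2$. Consensus is reached in all symmetric $n\times n$ games with positive payoffs, for all positive $\mu$ and $r$ and all $f_0$, if and only if $n=2$.
\end{corollary}

\subsection{Relation to the replicator equation and the Ricker map}

The substitution $(s,t,r)\mapsto(\mu s,\mu t,\mu r)$ makes $\mu=1$. We assume this from now on, except in the proof of Theorem \ref{thm:two}. Put $R=\sum_i r_i$. The strategy $p=m(s)$ and the total stimulus of an agent satisfy
\begin{equation}
\label{eq:pS}
S\dot p_i=p_i(\pi_i-p\cdot\pi)+r_i-Rp_i,\qquad \dot S=p\cdot\pi+R-S.
\end{equation}
Suppose that the whole population has stimuli $s$, so that $\pi=Ap$, and that one agent of negligible weight has stimuli $s_ie^{z_i}$. Let a prime denote $d/d\tau$, where $d\tau=dt/S$. Then
\begin{equation}
\label{eq:pz}
\begin{aligned}
p_i'&=p_i\big((Ap)_i-p\cdot Ap\big)+r_i-Rp_i,\\
z_i'&=-\omega\,(Ap)_i+\frac{r_i}{p_i}(e^{-z_i}-1),
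\end{aligned}
\qquad \omega=1-\frac1N,\quad N=\sum_jp_je^{z_j}.
\end{equation}
The first line is a replicator equation with mutation. The second describes the deviation of the agent from the population.

By \eqref{eq:pS}, an agent learns at the rate $1/S$. In a cyclic game, an agent who is early in adopting a profitable action earns more, and is therefore slow to adopt the next one. This correction can overshoot. We show in the Appendix that for every $\lambda>0$ there are games in which one revolution of $p$ acts on $\xi=e^{z_3-z_1}$ approximately as the Ricker map
\[
\xi\mapsto\xi e^{\lambda(1-\xi)}.
\]
Agreement with the population is the fixed point $\xi=1$, which is unstable for $\lambda>2$. This leads to Theorem \ref{thm:split}. The same construction allows a quadratic term in the exponent. A stable fixed point can then coexist with a stable 2-cycle, and this leads to Theorem \ref{thm:minority}.

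\section{Appendix: proofs}

\subsection{A contracting metric for two actions}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $z$ be an infinitesimal variation of $\log s$ along a solution of \eqref{eq:agent}. With $p=m(s)$, $\alpha_i=\pi_i/S$ and $\beta_i=\mu r_i/s_i$,
\[
\dot z_i=-\alpha_i\,(p\cdot z)-\beta_iz_i,\qquad \dot p_1=-\dot p_2=p_1p_2(\alpha_1+\beta_1-\alpha_2-\beta_2).
\]
Consider the Riemannian metric
\[
g=\frac{z_1^2}{p_2}+\frac{z_2^2}{p_1}.
\]
Differentiating and collecting the coefficients of $\alpha_i$ and $\beta_i$ gives
\[
\dot g=-(\alpha_1+\alpha_2)\frac{(p\cdot z)^2}{p_1p_2}
-\big[\beta_1(1+p_2)+\beta_2p_1\big]\frac{z_1^2}{p_2}
-\big[\beta_2(1+p_1)+\beta_1p_2\big]\frac{z_2^2}{p_1}.
\]
The box in (i) is forward invariant and $\beta_i\geq\mu/M$ in it, so $\dot g\le-2(\mu/M)g$. Join the two starting points by a segment. Its image at time $t$ has $g$-length at most $e^{-\mu t/M}$ times the initial length. Since $g\geq|z|^2$, this proves (i).

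The decay of the diameter in (ii) follows. For any one agent we then have $\ab-p\to0$, and \eqref{eq:pS} becomes $S\dot p_1=F(p_1)+o(1)$, where $F$ is a polynomial with $F(0)=\mu r_1>0$. If $p_1$ had no limit, it would cross some level at which $F\ne0$ in both directions at arbitrarily large times, which is impossible. So $p$ converges, and then so does $S$, since $\dot S=p\cdot\pi+\mu(R-S)$.
\end{proof}

\subsection{Two general facts}

All agents that start in a given compact set eventually enter, and remain in, the box $Q=\prod_i[r_i/2,\ r_i+\max a_{jk}+1]$. Put
\[
y(t)=\int\log s\;f\,ds,\qquad D(t)=\int|\log s-y(t)|\,f\,ds.
\]
For two agents, \eqref{eq:pS} gives $\frac{d}{dt}(S-\tilde S)=\pi\cdot(p-\tilde p)-(S-\tilde S)$. On $Q$ we also have $|\log s-\log\tilde s|\le C(|p-\tilde p|+|S-\tilde S|)$. Averaging over pairs of agents yields
\begin{equation}
\label{eq:DW}
\limsup_{t\to\infty}D\le C\limsup_{t\to\infty}W,\qquad C=C(A,r).
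\end{equation}

\begin{lemma}
\label{lem:frozen}
For every $n$ and every constant $\pi\geq0$, equation \eqref{eq:agent} has a globally attracting, linearly stable rest point.
\end{lemma}

\begin{proof}
The matrix $G=\diag(\pi)+r\one^T$ has positive entries, and \eqref{eq:pS} reads $p'=Gp-(\one\cdot Gp)p$. So $p(\tau)$ is the normalization of $e^{\tau G}p(0)$ and tends to the Perron vector of $G$. The eigenvalues of the linearization there are the other eigenvalues of $G$ minus the Perron root, and they have negative real parts. The equation for $S$ is linear and stable.
\end{proof}

Asymptotic stability on $Q$ withstands small persistent perturbations. Hence, if $\pi(t)$ eventually stays close to a constant vector, all agents from a given compact set eventually stay close to the corresponding rest point. The closeness required does not depend on the compact set.

\subsection{Cycles near the boundary of the simplex}

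We first study \eqref{eq:pz} with $r=0$ and with the matrix
\begin{equation}
\label{eq:A0}
A^0=\begin{pmatrix}T_1&0&k_3T_3\\ k_1T_1&T_2&0\\ 0&k_2T_2&T_3\end{pmatrix},
\qquad T_j>0,\quad k_j>1,\quad\prod_j(k_j-1)=1.
\end{equation}
Solutions exist for all $\tau\geq0$, since $z$ is the difference of the logarithms of two solutions of \eqref{eq:agent}.

The last condition in \eqref{eq:A0} lets us choose $c_j>0$ with $c_{j+1}(k_j-1)T_j=c_jT_{j+1}$. The matrix $\Omega_{ij}=c_i(a^0_{ij}-T_j)$ is then skew-symmetric with a cyclic sign pattern, so its kernel is spanned by a positive vector $q$. Normalize so that $\sum_iq_i=c\cdot q=1$, and put
\[
\hat p_i=\frac{c_ip_i}{c\cdot p},\qquad\hat q_i=c_iq_i,\qquad H(p)=\log(c\cdot p)-\sum_i\hat q_i\log\frac{p_i}{q_i}.
\]
Then $dH=\sum_i(\hat p_i-\hat q_i)\,d\log p_i$, and therefore $H'=p\cdot\Omega p/(c\cdot p)-q\cdot\Omega p=0$. At an interior rest point $\Omega p$ is a multiple of $c$ and is orthogonal to $p$, so $p=q$. As a function of $\log p$ modulo constants, $H$ is proper, has a positive definite Hessian, and takes its minimum $0$ at $q$. Each level set $H=h>0$ is therefore a periodic orbit. It crosses the open segment $\Sigma$ from $q$ to the vertex $e_3$ exactly once, transversally, because $\Sigma$ is a ray in these coordinates. Let $P_h:\mathbb{R}^3\to\mathbb{R}^3$ be the map that advances $z$ through one period of this orbit, from $\Sigma$ to $\Sigma$.

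We say that maps $F_\iota$ \emph{converge relatively} to $F$ if
\[
\sup_{0<|z|\le M}\frac{|F_\iota(z)-F(z)|}{|z|}\to0\qquad\text{for every }M.
\]
This convergence passes to compositions when the limits are locally Lipschitz and vanish at $0$.

By \emph{edge $j$} we mean the boundary orbit of $p$ from $e_{j-1}$ to $e_j$. Let $a^j$ be the $j$th column of $A^0$, and let $\Pi_jz=z-z_ja^j/T_j$ be the projection along $a^j$ onto the plane $z_j=0$.

\begin{lemma}
\label{lem:edges}
For each $z^-$ with $z^-_{j-1}=0$ there is a solution $z(\tau)$ along edge $j$ with $z(-\infty)=z^-$, which has a limit $E_j(z^-)$ at $+\infty$ in the plane $z_j=0$. The maps $E_j$ are locally Lipschitz and fix $0$. As $h\to\infty$, $P_h$ converges relatively to $E_3\circ E_2\circ E_1\circ\Pi_3$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $A^0$ and on a bound for the initial values of $z$. Suppose that $p$ stays in the corner $\{p_j\geq1-\eta\}$ during $[\tau_0,\tau]$, with $\eta$ small. Let $\Delta=z-\tilde z$ be the difference of two solutions over this $p$. We claim that
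\begin{equation}
\label{eq:corner}
|\Delta(\tau)-\Pi_j\Delta(\tau_0)|\le Ce^{-(\tau-\tau_0)/C}|\Delta_j(\tau_0)|+C\eta|\Delta(\tau_0)|.
\end{equation}
In the corner $p_{j+1}$ grows and $p_{j-1}$ decays at exponential rates bounded away from zero, so $\int(1-p_j)\,d\tau\le C\eta$. The vector field for $z$ equals $-(1-e^{-z_j})a^j$ plus a term whose $z$-derivative is $O(1-p_j)$ on bounded sets. As long as both solutions stay in a fixed bounded set,
\[
\Delta'=-\vartheta(\tau)\Delta_j\,a^j+O\big((1-p_j)|\Delta|\big),\qquad\vartheta\geq1/C.
\]
Thus $\Pi_j\Delta$ changes by at most $C\eta\sup|\Delta|$, and
\[
|\Delta_j(\tau)|\le e^{-(\tau-\tau_0)/C}|\Delta_j(\tau_0)|+C\eta\sup|\Delta|.
\]
For small $\eta$ this gives $\sup|\Delta|\le C_0|\Delta(\tau_0)|$, where $C_0$ depends only on $A^0$. The case $\tilde z=0$ justifies the boundedness assumption by continuation, and \eqref{eq:corner} follows.

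An edge consists of two corner pieces and a compact arc. By \eqref{eq:corner}, the forward flow maps of $z$ along it are Lipschitz on bounded sets, uniformly in the initial and final times. Start a solution with the value $z^-$ at the point $p_j=\eta'$. By \eqref{eq:corner} in corner $j-1$, it reaches $p_j=\eta>\eta'$ with the value $z^-+O(\eta|z^-|)$. So these solutions converge as $\eta'\to0$, and the limit satisfies $z=z^-+O(p_j|z^-|)$.

Next apply \eqref{eq:corner} in corner $j$, from the time when $p_j=1-\sqrt\eta$. All values of $z$ after $p_j=1-\eta$ lie within $o(1)|z^-|$ of one point of the plane $z_j=0$, as $\eta\to0$. Hence $E_j$ exists and is locally Lipschitz. Moreover, the flow map from $p_j=\eta$ to $p_j=1-\eta$, restricted to the plane $z_{j-1}=0$, converges relatively to $E_j$.

Now fix $\eta$ and let $h\to\infty$. Outside the corners, the orbit $H=h$ consists of three arcs of bounded duration that converge to arcs of the edges. The corresponding flow maps fix $0$ and converge in $C^1$ on bounded sets, hence relatively. The time from $\Sigma$ to the exit from corner 3 tends to infinity, so by \eqref{eq:corner} this first piece sends $z$ to $\Pi_3z+(O(\eta)+o(1))|z|$. Each later passage through a corner $j$ changes $z$ by at most $C(|z_j|+\eta|z|)$, evaluated at the entry, and there $z_j$ is small by the previous paragraph. The uniform Lipschitz bound controls the propagation of these errors. Letting $h\to\infty$ and then $\eta\to0$ completes the proof.
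\end{proof}

\subsection{The passage along one edge}

Put $\rho_j=k_{j-1}T_{j-1}/T_j$. Any positive numbers with $\rho_1\rho_2\rho_3=k_1k_2k_3$ arise in this way. By cyclic symmetry it is enough to consider edge $j=2$. Write
\[
k=k_{j-1},\qquad\rho=\rho_j,\qquad x=z_j^-,\qquad\sigma=p_2/p_1,\qquad b=k\sigma/\rho.
\]
In the time $\theta$ defined by $d\theta=T_1p_1\,d\tau$,
\[
\frac{d\sigma}{d\theta}=(k-1+b)\sigma,\qquad\frac{dz}{d\theta}=-\omega\,(1,\ k+b,\ k_2b).
\]
Define $U=-kz_1$ and $V=x-z_2-U$. Both vanish at $-\infty$, and $dU=k\omega\,d\theta$, $dV=b\omega\,d\theta$. Call their final values $U_j(x)$ and $V_j(x)$. Then $U_j(x)+V_j(x)=x$, and $E_j$ acts on $(z_{j-1},z_j,z_{j+1})$ by
\begin{equation}
\label{eq:E}
(0,\ x,\ z_{j+1})\mapsto\big(-U_j(x)/k_{j-1},\ 0,\ z_{j+1}-k_jV_j(x)\big).
\end{equation}
Below, $v_-=\max(-v,0)$ and $v_+=\max(v,0)$.

\begin{lemma}
\label{lem:asym}
Let $|x|\le M$. The constants below depend only on $M$.

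(a) $|U_j(x)|\le Ck\sqrt\rho\,|x|$.

(b) If $1<k\le2$ and $\rho\geq2$, then
$V_j(x)=k(1-e^{-x/k})\dfrac{\log\rho}{\rho}+O(|x|/\rho)$.

(c) If $k\geq2$, then $V_j(x)=G_\rho(x)+O(|x|/k)$, where $G_\rho$ is a Lipschitz function that does not depend on $k$ or $M$.

Moreover, with $\ell=\log\rho$, the function $v\mapsto\rho\ell^{-2}G_\rho(\ell v)$ converges relatively to $v-\frac12v_-^2$ as $\rho\to\infty$.
\end{lemma}

\begin{proof}
Let $x\neq0$. We first determine signs. We have
\[
\frac{dN}{d\theta}=-\frac{p_1e^{z_1}+(k+b)p_2e^{z_2}}{N}\,(N-1)+\frac{dp_2}{d\theta}\,(e^{z_2}-e^{z_1}),
\]
with $N\to1$ and $z_2-z_1\to x$ at $-\infty$. As long as $z_2-z_1$ has the sign of $x$, so do $N-1$ and $\omega$, and $z_1$ has the opposite sign. At a first time when $z_2=z_1$, the number $N-1=e^{z_1}-1$ would have the wrong sign, so there is no such time.

The definition of $\omega$ gives
\begin{equation}
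\label{eq:id}
\omega\,(e^{z_1}+\sigma e^{z_2})=(e^{z_1}-1)+\sigma(e^{z_2}-1).
\end{equation}
It follows that $z_2$ also has the sign of $x$. The numbers $U,V,z_2$ have the same sign and sum to $x$, so they and $z_1$ are bounded by $|x|$. The signs in \eqref{eq:id} then imply
\begin{equation}
\label{eq:small}
|z_1|+(1+\sigma)|\omega|\le C\sigma|x|.
\end{equation}
We use $\sigma\in(0,\infty)$ as the independent variable. Since $dV=(\sigma/\rho)\,dU=-\frac{\sigma}{\rho+\sigma}\,dz_2$, integration by parts gives
\begin{equation}
\label{eq:V}
V_j(x)=\int_0^\infty z_2\,\frac{\rho\,d\sigma}{(\rho+\sigma)^2}.
\end{equation}

(a) At $\sigma=\sqrt\rho$ we have $|U|\le Ck\sqrt\rho\,|x|$ by \eqref{eq:small}. After that, $|dU|\le\sqrt\rho\,|dV|$.

(b) Let $J=k(e^{z_1}-1)+\sigma(e^{z_2}-1)$. By \eqref{eq:id},
\[
\frac{dJ}{d\theta}=-J+\frac{b\,p_2\,(e^{z_2}-e^{z_1})}{N}.
\]
Since $J(-\infty)=0$ and $b$ increases, $|J|\le C|x|\sigma/\rho$. Therefore
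\[
e^{z_2}-1=\frac{k(1-e^{z_1})}{\sigma}+O(|x|/\rho),
\]
and in particular $|z_2|\le C|x|(\sigma^{-1}+\rho^{-1})$. Also $z_1=-(x-z_2-V)/k$ and $|V|\le|x|\sigma/\rho$. Substituting, we get for $\sigma\geq1$
\[
z_2=\frac{k(1-e^{-x/k})}{\sigma}+O\big(|x|(\sigma^{-2}+\rho^{-1})\big).
\]
In \eqref{eq:V}, this error term and the range $\sigma<1$ contribute $O(|x|/\rho)$. The claim follows from
\[
\int_1^\infty\frac{\rho\,d\sigma}{\sigma(\rho+\sigma)^2}=\frac{\log(1+\rho)}{\rho}-\frac1{1+\rho}.
\]

(c) By \eqref{eq:small}, $|dz_1/d\sigma|\le C|x|/k$, so $|z_1|\le C\sigma|x|/k$. Let $I=z_2+\sigma(e^{z_2}-1)$. By \eqref{eq:id} and \eqref{eq:small},
\[
\sigma\frac{dI}{d\sigma}=(e^{z_1}-1)(\omega-1)-\frac{\omega\,(1+\sigma e^{z_2})}{k-1+b}=O(\sigma|x|/k),
\]
so $I=x+O(\sigma|x|/k)$. Define $\zeta(\sigma,x)$ by
\[
\zeta+\sigma(e^\zeta-1)=x.
\]
On $[-M,M]$ the left-hand side has $\zeta$-derivative at least $(1+\sigma)/C$. Hence $z_2=\zeta+O(|x|/k)$, uniformly in $\sigma$. This proves (c), with $G_\rho$ given by \eqref{eq:V} with $\zeta$ in place of $z_2$. It is Lipschitz because $0<\partial_x\zeta\le1$.

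For the last assertion it suffices to show that, for $|x|\le M\ell$,
\begin{equation}
\label{eq:G}
\rho\,G_\rho(x)=\int_0^\infty\frac{\zeta\,d\sigma}{(1+\sigma/\rho)^2}=\ell x-\tfrac12x_-^2+O(|x|\log\ell).
\end{equation}
For $\sigma\geq\ell^2$ we have $\zeta=x/\sigma+O(|x|\ell/\sigma^2)$, so this range contributes $\ell x+O(|x|\log\ell)$. For $\sigma\le\ell^2$ the denominator can be replaced by $1$, at a cost of $O(|x|\ell^4/\rho)$. If $x>0$, then $0\le\zeta\le x/(1+\sigma)$, and this range contributes $O(x\log\ell)$. If $x<0$, then $\zeta$ takes the value $-v\in(x,0)$ at $\sigma(v)=(|x|-v)/(1-e^{-v})$, and
\[
\int_0^{\ell^2}|\zeta|\,d\sigma=\int_0^{|x|}\min\big(\sigma(v),\ell^2\big)\,dv.
\]
Since $0\le\sigma(v)-(|x|-v)\le|x|/v$, for large $\ell$ this integral lies between $x^2/2$ and $x^2/2+|x|(1+2\log\ell)$. This proves \eqref{eq:G}.
\end{proof}

\subsection{The Ricker limit}

For $\lambda>0$ and $\nu\geq0$ define the $C^1$ map
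\[
L(X,Y,Z)=\big(X+\psi(Y+e^{-X}-1),\ 0,\ 0\big),\qquad\psi(v)=\lambda v-\nu v_-^2.
\]
On the $X$-axis, in the variable $\xi=e^{-X}$, it is
\begin{equation}
\label{eq:ricker}
\xi\mapsto\xi\exp\big(\lambda(1-\xi)+\nu(1-\xi)_+^2\big).
\end{equation}

\begin{proposition}
\label{prop:ricker}
Let $\lambda,M,\gamma>0$ and $\nu\geq0$. There are a game \eqref{eq:A0} and numbers $\kappa,h_1>0$ such that, in the coordinates $w=(X,Y,Z)=(z_1-z_3,\ z_2/\kappa,\ z_3)$,
\[
|P_h(w)-L(w)|\le\gamma|w|\qquad\text{for all }|w|\le M,\ h\geq h_1.
\]
\end{proposition}

\begin{proof}
We may assume $\nu>0$, since the case $\nu=0$ is a relative limit of these. Put
\[
\beta=2\nu/\lambda,\qquad\ell=\log\rho_2,\qquad\kappa=\beta\ell,\qquad k_2=\frac{\lambda\rho_2}{\beta\ell^2}.
\]
By Lemma \ref{lem:asym}, $\tilde\psi(v)=k_2G_{\rho_2}(\kappa v)$ converges relatively to $\psi$ as $\rho_2\to\infty$. Let $\tilde L$ be $L$ with $\tilde\psi$ in place of $\psi$. Fix $\rho_2$ so large that $k_2>1$ and $|\tilde L(w)-L(w)|\le\gamma|w|/3$ for $|w|\le M$.

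Now let $\rho_1\to\infty$, with
\[
k_1=\frac{\kappa\rho_1}{\log\rho_1},\qquad k_3=1+\frac1{(k_1-1)(k_2-1)},\qquad\rho_3=\frac{k_1k_2k_3}{\rho_1\rho_2}.
\]
These numbers define games of the form \eqref{eq:A0}, and $k_1\to\infty$, $k_3\to1$, $\rho_3\to0$. Apply Lemma \ref{lem:asym}(b) to edge 1, (c) to edge 2 and (a) to edge 3. In the sense of relative convergence,
\[
k_1V_1(x)\to\kappa(1-e^{-x}),\quad U_1(x)\to x,\quad V_2\to G_{\rho_2},\quad U_2/k_1\to0,\quad V_3(x)\to x.
\]
Write $v=Y+e^{-X}-1$. By \eqref{eq:E}, the successive images of $z$ under $\Pi_3,E_1,E_2,E_3$ converge relatively, in the $z$-coordinates, to
\[
(X,\ \kappa Y,\ 0),\quad(0,\ \kappa v,\ -X),\quad(0,\ 0,\ -X-\tilde\psi(v)),\quad(X+\tilde\psi(v),\ 0,\ 0).
\]
So $E_3\circ E_2\circ E_1\circ\Pi_3$ converges relatively to $\tilde L$. Fix $\rho_1$ so that the error is at most $\gamma|w|/3$ for $|w|\le M$, and then choose $h_1$ by Lemma \ref{lem:edges}.
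\end{proof}

\subsection{Positive payoffs and residuals}

Given $A^0$ and $h_1$, consider the positive payoffs and residuals
\begin{equation}
\label{eq:Ar}
A=A^0+\epsilon\big(\diag(1/q_i)+\one\one^T\big),\qquad r=\epsilon\chi q,
\end{equation}
where $\epsilon,\chi>0$. The point $q$ is still a rest point of the first line of \eqref{eq:pz}, and now
\begin{equation}
\label{eq:H}
H'=\epsilon\sum_i(\hat p_i-\hat q_i)\Big(\frac{p_i}{q_i}+\chi\frac{q_i}{p_i}\Big)
=\epsilon\sum_i(\hat p_i-\hat q_i)^2\Big(\frac{c\cdot p}{\hat q_i}-\frac{\chi}{(c\cdot p)\,\hat p_i}\Big).
\end{equation}
Fix $\chi$ so small that the last factor is positive on $\{H\le h_1\}$ for every $i$. The sum tends to $-\infty$ at the boundary of the simplex. So there is $h_2>h_1$, independent of $\epsilon$, with $H'<0$ on $\{H\geq h_2\}$. The compact annulus $\mathcal A=\{h_1\le H\le h_2\}$ thus absorbs every interior orbit except $q$.

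Near $q$ we have $H'\geq|p-q|^2/C$, so both eigenvalues at $q$ have positive real parts. By \eqref{eq:pS}, the rest point $s^*=(q\cdot Aq+R)q$ of the homogeneous population is hyperbolic. It has an unstable plane, and its third eigenvalue is $-1$.

From now on $\lambda\neq1$. Let $\Lambda=DL(0)$ and $\hat X=X+\lambda Y/(1-\lambda)$. In the coordinates $(\hat X,Y,Z)$ we have $\Lambda=\diag(1-\lambda,0,0)$. We use the norm $\|w\|=\max(|\hat X|,|Y|,|Z|)$.

By a \emph{small perturbation} of \eqref{eq:pz} we mean the addition of a uniformly small function of $\tau$ to the first line, and of a function of $(\tau,z)$ to the second line that is uniformly small, together with its $z$-derivative, on a fixed large ball. The strategy $p$ is required to remain in the simplex.

\begin{lemma}
\label{lem:robust}
Let $\lambda,\nu,M,\gamma$ and $d_1\in(0,M)$ be given. One can choose $A^0,\kappa,h_1$, a radius $d_0\in(0,d_1)$, and $\epsilon$ so that the following holds for every sufficiently small perturbation of \eqref{eq:pz}, \eqref{eq:Ar}. The annulus $\mathcal A$ is forward invariant. A trajectory $p$ in it crosses $\Sigma$ at times $\tau_0<\tau_1<\dots$, whose gaps lie between two positive constants. The maps $\Phi_j:w(\tau_j)\mapsto w(\tau_{j+1})$ satisfy
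\begin{align}
\|\Phi_j(w)-L(w)\|&\le\gamma\max(\|w\|,d_0)&&\text{for }\|w\|\le M,\label{eq:C0}\\
\|D\Phi_j(w)-\Lambda\|&\le\gamma&&\text{for }\|w\|\le d_0.\label{eq:C1}
\end{align}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:ricker}, arrange that $\|P_h(w)-L(w)\|\le\gamma\|w\|/3$ for $\|w\|\le M$ and $h\geq h_1$. In particular $\|DP_h(0)-\Lambda\|\le\gamma/3$. Choose $\chi$ and $h_2$ as above. By compactness of $[h_1,h_2]$, there is $d_0<d_1$ such that $\|DP_h(w)-\Lambda\|\le2\gamma/3$ for all $h$ in this interval and $\|w\|\le d_0$.

On $\mathcal A$, the terms added in \eqref{eq:Ar} are themselves a perturbation of size $O(\epsilon)$ of the system with $A=A^0$, $r=0$. That system is transversal to $\Sigma$, and its periods on $\mathcal A$ are bounded above and below. By continuous dependence, $\Phi_j$ is as close as we wish, in $C^1$ on $\{\|w\|\le M\}$, to $P_h$ with $h=H(p(\tau_j))$, provided that $\epsilon$ and the perturbation are small. Fix such an $\epsilon$. The signs of \eqref{eq:H} on $\partial\mathcal A$ are strict, so $\mathcal A$ stays invariant under perturbations that are small compared with $\epsilon$.
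\end{proof}

We will also use a standard fact. A compact set $K$ in the basin of a linearly stable cycle of $L$ is contained in a compact subset $K'$ of that basin with $L(K')\subset\operatorname{int}K'$. One takes a small trapping neighborhood of the cycle, together with $K$ and slight successive enlargements of finitely many of its images. If $K'\subset\{\|w\|\le M\}$ and $\gamma$ is small, then \eqref{eq:C0} gives
\begin{equation}
\label{eq:trap}
\Phi_j(K')\subset K'\qquad\text{for all }j.
\end{equation}
For a cycle of period two, $0\notin K'$.

\subsection{Proof of Theorem \ref{thm:split}}

\emph{Choice of the game.} Take $\lambda=2\log3$ and $\nu=0$, so that $1.19<\lambda-1<1.2$. The map \eqref{eq:ricker} exchanges $1/2$ and $3/2$, and this cycle has the multiplier $(1-\lambda/2)(1-3\lambda/2)\in(0,1)$. On $[1/2,3/2]$ the map is decreasing, and its fixed point $1$ is repelling. Any 2-cycle has the form $1\pm v$, where $\log\frac{1+v}{1-v}=\lambda v$. By strict convexity this equation has only one positive root. Hence every point of $[1/2,3/2]$ other than $1$ is attracted to $\{1/2,3/2\}$.

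Choose $d_1<0.1$ so that $\|L(w)-\Lambda w\|\le0.02\|w\|$ for $\|w\|\le2d_1$, and put
\[
\mathcal C=\{w:\|w\|=|\hat X|\},\qquad K=\{w\in\mathcal C:\ d_1\le\|w\|\le2d_1\}.
\]
The map $L$ sends $K$ to points of the $X$-axis with $0<|X|<\log(3/2)$. So $K$ lies in the basin of the 2-cycle. Choose $K'$, $M$ and $\gamma\le0.02$ as required for \eqref{eq:trap}, and take $(A,r)$ from Lemma \ref{lem:robust}.

\emph{Almost every orbit near $0$ is trapped in $K'$.} Suppose that $\|\tilde w-\Lambda w\|\le0.04d$, where $d\geq\|w\|$. From the diagonal form of $\Lambda$ we get two facts.
\begin{itemize}
\item[(1)] $\|\tilde w\|\le2d$, and either $\tilde w\in\mathcal C$ or $\|\tilde w\|\le0.04d$.
\item[(2)] If $w\in\mathcal C$ and $d=\|w\|$, then $\tilde w\in\mathcal C$ and $\|\tilde w\|\geq1.1\|w\|$.
\end{itemize}
Consider an orbit $w_{j+1}=\Phi_j(w_j)$ with $\|w_0\|\le d_1$. By \eqref{eq:C0}, these facts apply with $d=\max(\|w_j\|,d_0)$ as long as $\|w_j\|\le d_1$. If the orbit leaves this ball, it lands in $K$ by (1), and stays in $K'$ from then on. If it never leaves, then by (2) it never meets $\mathcal C\cap\{\|w\|\geq d_0\}$. By (1) it then satisfies $\|w_{j+1}\|\le\max(d_0,0.04\|w_j\|)$, so it eventually stays in the ball of radius $d_0$.

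Let $\Gamma_j$ be the closed set of points whose orbits, started at step $j$, never leave the ball of radius $d_0$. By \eqref{eq:C1}, fact (2) applies to the difference of two such orbits. So two distinct points of $\Gamma_j$ cannot differ by a vector in $\mathcal C$. Thus $\Gamma_j$ meets every line parallel to the $X$-axis at most once, and has Lebesgue measure zero.

\emph{A population with small spread stays near $s^*$.} Suppose that $\limsup W<\delta$. By \eqref{eq:DW}, after some time $t_0$ all agents lie in $Q$ and $D\le C\delta$. Use $s^\circ=e^{y}\in Q$ as the reference state. That is, put $p=m(s^\circ)$, $z=\log s-y$ and $d\tau=dt/S^\circ$. All the functions involved are Lipschitz on $Q$, so
\[
\ab=p+O(D),\qquad\dot y_i=\frac{(Ap)_i}{S^\circ}+\frac{r_i}{s_i^\circ}-1+O(D).
\]
Hence $(p,z)$ solves a perturbation of \eqref{eq:pz} of size $O(\delta)$. The perturbation is the same for all agents, and the constants do not depend on $f_0$ or $B$.

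Assume that $p\in\mathcal A$ at some time after $t_0$. For small $\delta$, Lemma \ref{lem:robust} applies. By Markov's inequality, at least half of the population has $\|w\|\le d_1$ at time $\tau_0$. At each time $\tau_j$ the distribution of $w$ has a density, so it gives no mass to $\Gamma_j$. Almost every agent in that half therefore ends up in $K'$. It follows that
\[
\liminf_{j\to\infty}D(\tau_j)\geq\tfrac12\min_{K'}|z|>0,
\]
which contradicts $D\le C\delta$ if $\delta$ is small.

So $p$ avoids $\mathcal A$ after $t_0$. It lies in the compact set $m(Q)$. On this set, outside $\mathcal A$ and outside any prescribed neighborhood $\{H<h_0\}$ of $q$, formula \eqref{eq:H} drives $H$ toward $[h_1,h_2]$ at a rate bounded below. For small $\delta$ the perturbation does not affect this. Hence $H(p)<h_0$ for all $t\geq t_0$, and $\ab$ stays close to $q$. By Lemma \ref{lem:frozen} and the remark after it, we reach the following conclusion. For each $\epsilon_0>0$ there is $\delta>0$, independent of $f_0$ and $B$, such that $\limsup W<\delta$ forces $f_0$ into one of the sets
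\[
\mathcal E_j=\big\{f_0\in\mathcal D(B):\ |s(t)-s^*|\le\epsilon_0\text{ whenever }s(0)\in B,\ t\geq j\big\},\qquad j\in\mathbb N.
\]

\emph{The sets $\mathcal E_j$ are nowhere dense.} Regard $\varphi(t)=s(t)-s^*$ as an element of $C(\supp f_0;\mathbb{R}^3)$, and let $\bar\varphi=\int\varphi f_0$. The linearized equation at $\varphi=0$ splits as
\[
\frac{d\bar\varphi}{dt}=J_1\bar\varphi,\qquad\frac{d}{dt}(\varphi-\bar\varphi)=J_0(\varphi-\bar\varphi).
\]
Here $J_1$ is the Jacobian of the homogeneous population at $s^*$, and $J_0$ is the Jacobian with frozen payoffs, which is stable by Lemma \ref{lem:frozen}. So $0$ is a hyperbolic rest point, and its unstable space consists of the constant functions with values in the unstable plane of $J_1$. The nonlinear terms have $C^2$ bounds that do not depend on $f_0$.

The stable manifold theorem gives $\epsilon_0>0$, independent of $f_0$, with two properties. Solutions that remain in the $\epsilon_0$-ball converge to $0$, and no two of them differ by a non-zero element of the unstable space. We use this $\epsilon_0$. The first property proves the last assertion of the theorem.

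Each $\mathcal E_j$ is closed, because on bounded time intervals the characteristics depend continuously on $f_0\in L^1$. Suppose that $\mathcal E_j$ has an interior point $f_0$. We may take its support to be in the interior of $B$. Add to $\varphi(j)$ a small constant vector $v\neq0$ from the unstable plane, and solve backward to time $0$. The resulting initial positions are given by a map that tends to the identity in $C^1(B)$ as $v\to0$. The image of $f_0$ under this map lies in $\mathcal D(B)$ and tends to $f_0$ in $L^1$, so it belongs to $\mathcal E_j$ for small $v$. We have found two solutions that stay in the $\epsilon_0$-ball for $t\geq j$ and differ by $v$ at time $j$. This is a contradiction, so $\bigcup_j\mathcal E_j$ is meagre.

\emph{Openness.} A small change of $(A,r)$ is one more small perturbation of \eqref{eq:pz} on $m(Q)$. The hyperbolic rest point $s^*$ and the stability of $J_0$ persist, with locally uniform constants. The proof therefore applies to all pairs near $(A,r)$. \qed

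\subsection{Proof of Theorem \ref{thm:minority}}

Take $\lambda=\log6$ and $\nu=\frac34\log6$. The map \eqref{eq:ricker} exchanges $2$ and $1/3$, and this cycle has the multiplier $(1-2\lambda)(1-2\lambda/3)\in(0,1)$. Also $\|\Lambda\|=\lambda-1<0.8$. Choose a trapping neighborhood $K'$ of the cycle, and choose $M$ and $\gamma\le0.1$ as required for \eqref{eq:trap}. Apply Lemma \ref{lem:robust} with $d_1=\frac12\min_{K'}\|w\|$, and let $(A,r)$ be any pair close enough to the one it provides.

Pick $s^0$ with $m(s^0)\in\Sigma\cap\mathcal A$. Put $s^1_i=s^0_ie^{z^1_i}$, where $z^1$ is a point of the 2-cycle. Let $B_0$ and $B_1$ be small balls around $s^0$ and $s^1$. This time the reference state is the characteristic that starts at $s^0$, and we define $p$, $z$ and $\tau$ relative to it. At $\tau_0=0$, agents from $B_0$ have $\|w\|\le d_0$ and agents from $B_1$ have $w\in K'$.

The pair $(p,z)$ satisfies \eqref{eq:pz} with $A\ab$ in place of $Ap$. In particular $z=0$ is an exact solution, so $\Phi_j(0)=0$. Apart from the change of $(A,r)$, the size of the perturbation is bounded by a multiple of
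\[
|\ab-p|\le C\sup_{B_0}|z|+2\alpha,
\]
where the supremum is over the agents from $B_0$. By Gronwall's inequality, this supremum grows by at most a fixed factor during one revolution. If $B_0$ and $\alpha$ are small, a continuation argument shows that the perturbation stays small throughout the first revolution. At its end, \eqref{eq:C1} shows that $\sup_{B_0}\|w\|$ has been multiplied by at most $0.9$, and by \eqref{eq:trap} the agents from $B_1$ are again in $K'$. By induction the same holds for every revolution.

All stimuli stay in a fixed compact subset of the open octant, so the revolutions have bounded duration in the time $t$. The agents from $B_0$ therefore approach each other exponentially fast. At the times $\tau_j$ the two groups are at least $d_1$ apart in the norm $\|\cdot\|$. The velocity is uniformly Lipschitz on the compact set, so two agents that were very close at some intermediate time would still be close at the next $\tau_j$. This gives a lower bound $\delta$ for the distance between the groups at all times. Both groups have positive mass, so $\liminf D>0$, and \eqref{eq:DW} gives $\limsup W>0$. \qed

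\section*{References}

{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Beggs, A.W. (2005). On the convergence of reinforcement learning. \emph{J. Econ. Theory} 122, 1--36.

B\"orgers, T., Sarin, R. (1997). Learning through reinforcement and replicator dynamics. \emph{J. Econ. Theory} 77, 1--14.

Bou Dagher, E., Perepelitsa, M., Zatorska, E. (2026). On a PDE model for learning in stochastic market entry games. arXiv:2603.06514.

Fudenberg, D., Takahashi, S. (2011). Heterogeneous beliefs and local information in stochastic fictitious play. \emph{Games Econ. Behav.} 71, 100--120.

Harley, C.B. (1981). Learning the evolutionarily stable strategy. \emph{J. Theor. Biol.} 89, 611--633.

Hofbauer, J., Sigmund, K. (1998). \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.

Hopkins, E. (1999). Learning, matching, and aggregation. \emph{Games Econ. Behav.} 26, 79--110.

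Hopkins, E., Posch, M. (2005). Attainability of boundary points under reinforcement learning. \emph{Games Econ. Behav.} 53, 110--125.

Hu, D., Hu, S., Mu, C., Fan, S., Chu, C., Liu, J., Wang, Z. (2025). Regret minimization in population network games: vanishing heterogeneity and convergence to equilibria. arXiv:2507.17183.

Hu, S., Soh, H., Piliouras, G. (2023). Heterogeneous beliefs and multi-population learning in network games. arXiv:2301.04929.

Kaneko, K. (1990). Clustering, coding, switching, hierarchical ordering, and control in a network of chaotic elements. \emph{Physica D} 41, 137--172.

Lahkar, R., Seymour, R.M. (2013). Reinforcement learning in population games. \emph{Games Econ. Behav.} 80, 10--38.

Lohmiller, W., Slotine, J.-J.E. (1998). On contraction analysis for non-linear systems. \emph{Automatica} 34, 683--696.

Mobilia, M. (2010). Oscillatory dynamics in rock--paper--scissors games with mutations. \emph{J. Theor. Biol.} 264, 1--10.

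Pecora, L.M., Carroll, T.L. (1990). Synchronization in chaotic systems. \emph{Phys. Rev. Lett.} 64, 821--824.

Perepelitsa, M. (2019). Adaptive learning in large populations. arXiv:1901.02908.

Ricker, W.E. (1954). Stock and recruitment. \emph{J. Fish. Res. Board Can.} 11, 559--623.

Roth, A.E., Erev, I. (1995). Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. \emph{Games Econ. Behav.} 8, 164--212.

Toupo, D.F.P., Strogatz, S.H. (2015). Nonlinear dynamics of the rock-paper-scissors game with mutations. arXiv:1502.03370.

Zeeman, E.C. (1980). Population dynamics from game theory. In \emph{Global Theory of Dynamical Systems}, Lecture Notes in Mathematics 819, Springer, 471--497.

}

\end{document}
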